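# Extracting the Kernels of a Supermodular System with Polynomially Bounded Weights in $N^{3/2+o(1)}$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel and the quasi-kernels of a monotonic system on $N$ elements are classically found by peeling, which takes order $N^2$ evaluations. We break this bound for systems whose weights are the marginal values of a supermodular function $g$. We assume that $g$ is given by a value oracle and that the weights are integers bounded by a polynomial in $N$. For every such system, a randomized algorithm that never errs finds the kernel, all quasi-kernels and a maximal defining sequence with $N^{3/2+o(1)}$ expected queries. The elements may interact in groups of any size. By contrast, for general monotonic systems accessed through their weights, $\Omega(N^2)$ evaluations are necessary even when all weights are 0 or 1.

## 1 The Cost of Structural Analysis and the Theory of Monotonic Systems

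The theory of monotonic systems [1, 2] describes a data set by a nested sequence of quasi-kernels. The description is exact, needs no parameter fixed in advance, and is not tied to pairwise similarities. It is computed by peeling: remove an element of small weight, recompute the other weights, and repeat. The same procedure underlies graph degeneracy [3], generalized cores [4] and decremental greedy algorithms in geometry [5].

Peeling evaluates order $N^2$ weights. For an explicit similarity matrix this is just the size of the data. The situation is different when many elements interact at once and all we can do is evaluate the worth $g(H)$ of a chosen subsystem $H$. The natural weight of an element is then its marginal contribution, and the system is monotonic exactly when $g$ is supermodular. Such systems arise in dense subset problems [6] and in the reduction rules for submodular minimization [7]. One would like to know whether their structure can be found without examining every element after every removal.

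Savings are known for graphs. Assadi et al. [8] compute exact degeneracy with near-linear communication. Bals, Tinca and Nazari [9] sort an acyclic digraph topologically, a special case of peeling, with $O(N\sqrt{N\log N})$ cut queries. They also report a near-linear bound of Khanna, Putterman and Song for acyclic reachability. For general supermodular functions we know of no earlier subquadratic bound on exact peeling, even with polynomially bounded weights. We prove one here.

Section 2 states the results and reduces the whole structure to a single threshold. It also shows that monotonicity alone permits no saving.

The starting point of the algorithm is that the change in $g(H)-g(H\setminus A)$ bounds the change in the weight of every member of $A$. One query can therefore watch a whole group. A related monotonicity is used for submodular minimization in [10]. The obstacle is that interactions of high order can change the value of a group greatly while no individual weight changes.

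Section 3 gives a procedure that keeps these interactions bounded by evicting members of the group. Its main property is that it evicts few items compared with any set that, in hindsight, accounts for the interactions. This is an online covering problem in the spirit of Gupta and Levin [11]. Our random choices follow Pitt's rule for vertex cover [12].

Section 4 gives the algorithm. Evicted elements are either readmitted or left unwatched, and we bound both the number of readmissions and the harm done by unwatched elements. Divisions into light and heavy elements appear in [9, 13]. Our treatment of dependence on earlier random choices is a form of sample compression [14].

We do not claim that the exponent $3/2$ is optimal. We obtain no deterministic bound, and none for weights of unrestricted range.

## 2 Supermodular Systems and Their Extremal Subsystems

Let $W$ be a finite set with $|W|=N$.

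**Definition:** A *monotonic system* assigns a weight $\pi(i,H)$ to every $i\in H\subseteq W$ so that $\pi(i,H')\le\pi(i,H)$ whenever $i\in H'\subseteq H$. For nonempty $H$, put $F(H)=\min_{i\in H}\pi(i,H)$.

These are the $\ominus$-monotonic systems of [1]. The $\oplus$ case follows by changing signs.

For a threshold $\tau$, let $C(\tau)$ be the union of all sets in which every weight exceeds $\tau$. By monotonicity, $C(\tau)$ is itself such a set. Start from $W$ and remove elements of current weight at most $\tau$, one at a time and in any order. No element of $C(\tau)$ is ever removed, so the process ends at $C(\tau)$. We call its order of removals a *peeling order*.

The distinct nonempty sets $C(\tau)$ are the *quasi-kernels* $W=\Gamma_1\supset\dots\supset\Gamma_p$. The last is the *kernel*, the largest set maximizing $F$. Put $\epsilon_j=F(\Gamma_j)$ and $\Gamma_{p+1}=\emptyset$, so that $\Gamma_{j+1}=C(\epsilon_j)$. A *maximal defining sequence* lists the layers $\Gamma_j\setminus\Gamma_{j+1}$ in turn, each in an order in which it can be peeled from $\Gamma_j$ at threshold $\epsilon_j$.

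**Definition:** A monotonic system is *supermodular* if $\pi(i,H)=g(H)-g(H\setminus i)$ for some set function $g$. It has *range* $M\ge1$ if all weights are integers in $[-M,M]$. A *query* returns one value $g(H)$. We count only queries, and $M$ is known to the algorithm.

Fix $Q\ge\max(NM,Q_0)$, where $Q_0$ is a sufficiently large absolute constant, and put $\Lambda=\ln Q$. We write
$$O^*(x)=x\cdot\exp\big(O(\Lambda^{7/8}\ln\Lambda)\big).$$

**Theorem 1.** *There is a randomized algorithm that, for every supermodular system of range $M$, returns all quasi-kernels, their values $\epsilon_j$ and a maximal defining sequence. Its answer is always correct, and its expected number of queries is $O^*(N^{3/2})$. With $Q=\max(NM,Q_0)$ and $M\le N^{O(1)}$, this is $N^{3/2+o(1)}$.*

**Theorem 2.** *For a supermodular system of range $M$ and an integer $\tau\in[-M,M]$, the set $C(\tau)$ and a peeling order can be found without error in $O^*(N^{3/2})$ expected queries.*

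**Theorem 3.** *A randomized algorithm that evaluates only weights, and finds the kernel of every monotonic system with weights in $\{0,1\}$ with probability at least $1/2$, needs $\Omega(N^2)$ evaluations.*

For example, let $g(H)$ be the total weight of the hyperedges inside $H$, in a hypergraph of any rank with nonnegative integer weights and degrees at most $M$. Theorem 1 then gives all core numbers. Next, let $f$ be submodular with integer marginals in $[-M,M]$, and take $g(H)=-f(W\setminus H)$ and $\tau=-1$. Theorem 2 then gives the set obtained by repeatedly adding elements of negative marginal value, as in [7].

Theorem 2 is proved in Section 4.

**Proof of Theorem 1 from Theorem 2:** We bisect the range of thresholds, starting from $C(-M-1)=W$ and $C(M)=\emptyset$. Suppose $C(a)\ne C(a')$ are known and $a<\tau\le a'$. Peeling $C(a)$ at threshold $\tau$ never touches $C(a')$. It is therefore the same as peeling the system on $C(a)\setminus C(a')$ defined by $H\mapsto g(H\cup C(a'))$. This system is supermodular of range $M$, so Theorem 2 applies with the same $Q$.

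Choose $\tau$ in the middle and recurse, discarding intervals whose end sets coincide. If $a'=a+1$, then $C(a)$ is a quasi-kernel of value $a'$, and one call with $\tau=a'$ orders its layer. The recursion has depth $O(\Lambda)$. The ground sets at each depth are disjoint, and $\sum N_i^{3/2}\le N^{3/2}$ whenever $\sum N_i\le N$. ∎

**Proof of Theorem 3:** Let $T=\lfloor N/32\rfloor\ge1$, and let $x_1,\dots,x_T$ be a uniformly random sequence of distinct elements. Set $\pi(i,H)=0$ if $|W\setminus H|>T$, or if $i=x_t$ and $H$ contains none of $x_1,\dots,x_{t-1}$. Otherwise set $\pi(i,H)=1$. The system is monotonic, and its kernel is $W\setminus\{x_1,\dots,x_T\}$.

By averaging, it suffices to consider a deterministic algorithm making $q\le NT/64$ evaluations. Call an evaluation a *success* if $|W\setminus H|\le T$, the answer is 0, and $i=x_t$ has not yet been revealed. On a success we reveal $x_1,\dots,x_t$. All other answers are determined by what has been revealed.

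Prescribe the positions of $h$ successes and their indices $t_1<\dots<t_h$, and expose $x_1,x_2,\dots$ in order. For the algorithm to follow this prescription and answer correctly, each $x_{t_a}$ must equal an element determined by its predecessors. Every other $x_t$ must lie in a determined set of size at most $T$, namely the complement of a queried set or of the output. This has probability at most $(2/N)^h16^{-(T-h)}$. Summing over prescriptions bounds the probability of a correct answer by
$$2^T16^{-T}\sum_h\frac{(32q/N)^h}{h!}\le 8^{-T}e^{T/2}<\frac12. \qquad ∎$$

## 3 General Properties of Deficit Functions

This section studies one group of items in isolation. We first introduce an averaging operation that limits the effective order of interactions. We then use it to keep the interactions bounded with few evictions.

Call a set function $h$ *increasing* if $0\le h(A)\le h(A')$ for $A\subseteq A'$. Write $\partial_zh(A)=h(A\cup z)-h(A\setminus z)$. Let $A^u$ be the random subset that keeps each member of $A$ independently with probability $e^{-u}$. Put
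$$\kappa=\lceil\Lambda^{1/2}\rceil,\qquad w(u)=(\kappa+1)u^\kappa,\qquad \xi=Q^{-10},$$
$$\bar h(A)=\int_0^1w(u)\,\mathbf E\,h(A^u)\,du .$$

**Lemma 1.** *There is $\lambda=\exp(O(\Lambda^{1/2}\ln\Lambda))$ such that, for every increasing $h\le Q^2$ and every $A$:*

*(a) $\sum_{z\in A}\partial_z\bar h(A)\le\lambda\bar h(A)+\xi$;*

*(b) from $\lambda$ values of $h$ one can compute a nonnegative estimate of $\bar h(A)$ whose error is at most $\bar h(A)/10+\xi$, except with probability $\xi$.*

**Proof:** Let $\varphi(u)=\mathbf E\,h(A^u)$, a nonincreasing function. Let $u_0=Q^{-14/\kappa}$, so that $w(u_0)Q^2\le\xi$.

(a) We have $-\varphi'(u)=\sum_{z\in A}\mathbf E[h(A^u)-h(A^u\setminus z)]$. Integration by parts gives
$$\sum_{z\in A}\partial_z\bar h(A)=-\int_0^1w\varphi'\le\int_0^1w'\varphi\le w(u_0)Q^2+\frac{\kappa}{u_0}\,\bar h(A).$$

(b) Choose $u$ uniformly in $[0,1]$ and let $V=w(u)h(A^u)$. Then $\mathbf EV=\bar h(A)$ and $V\le Q^3$.

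Put $r=\lceil40\Lambda\rceil$. The set $A^u$ is distributed as the intersection of $r$ independent copies of $A^{u/r}$. By Markov's inequality, each copy has value at most $2\varphi(u/r)$ with probability at least $1/2$. Since $h$ is increasing, $h(A^u)\le2\varphi(u/r)$ except with probability $2^{-r}\le Q^{-27}$.

Also $\bar h(A)\ge(u/r)^{\kappa+1}\varphi(u/r)$, and $V\le\xi$ when $u<u_0$. Hence, except with probability $Q^{-27}$,
$$V\le R\,(\bar h(A)+\xi),\qquad R=2(\kappa+1)r^{\kappa+1}/u_0 .$$
Truncating $V$ at this bound changes its mean by at most $Q^{-24}$. Hoeffding's inequality for the truncated variable shows that the mean of $\lambda=\lceil600R^2\Lambda\rceil$ samples of $V$ has the required accuracy. This $\lambda$ also exceeds $\kappa/u_0$. ∎

Every estimate below is made by Lemma 1(b) with fresh randomness. In Lemmas 2 and 3 we assume that all estimates have the stated accuracy.

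**Definition:** A *deficit function* on a set $U$ of items is an increasing supermodular function $\psi\le Q^2$ with $\psi(\emptyset)=0$. We write $\Psi=\bar\psi$. The *load* of $z$ against $A$ is $\mu(z,A)=\partial_z\Psi(A)$.

The function $\Psi$ is an average of functions $A\mapsto\psi(A\cap U')$, so it is again a deficit function. Thus loads increase with $A$, and for every set $Y$,
$$\Psi(A)-\Psi(A\setminus Y)\le\sum_{y\in A\cap Y}\mu(y,A).\tag{1}$$
Loads can be estimated, because $\mu(z,A)=\bar h(A\cup z)$ for the increasing function $h(A')=\psi(A')-\psi(A'\setminus z)$.

**Procedure CLEAN($\Delta$),** where $\Delta\ge1/20$. The input is a set $U$, initially empty, with a deficit function $\psi$. It changes through at most $Q^3$ operations, which may depend on earlier random choices:

- An *insertion* adds a new item that is *null*, meaning that it has no effect on $\psi$.
- A *deletion* removes an item and restricts $\psi$.
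- A *raise* replaces $\psi$ by a deficit function $\psi'$ such that $\psi'-\psi$ is increasing.

A raise is carried out continuously, through $(1-s)\psi+s\psi'$ for $0\le s\le1$. Items are regarded as null before their insertion. Thus for moments $t<t'$, the function $\psi_{t'}-\psi_t$ is increasing on subsets of $U_{t'}$.

The procedure maintains a set $A\subseteq U$ of *survivors*. Inserted items enter $A$. They leave it for good when deleted or *evicted*. The *flux* in an interval of time is the total increase of $\Psi(A)$ caused by raises.

During a raise, a clock advances with $s$ at a rate equal to an estimate of $(\Psi'-\Psi)(A)$. A *tick* occurs whenever the clock reaches a multiple of $\Delta$. The rate is estimated again after each tick. The additive errors total at most $Q^3\xi$, so the flux between consecutive ticks, and before the first, lies in $[\Delta/2,2\Delta]$. After the last tick it is at most $2\Delta$.

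Put
$$\beta=\lceil\exp(\Lambda^{3/4})\rceil,\qquad B=\lceil3200\lambda\Lambda\rceil\,\beta .$$
For each $j\ge0$, divide time into consecutive *periods of scale $j$*, each containing $B^{j+1}$ ticks. A new period begins once the last tick of the previous one has been processed. The *context* $U_I$ of a period $I$ consists of the items currently in $U$ that were not evicted before $I$ began.

Each tick is processed in two stages.

1. *Picking.* For each period $I$ ending at this tick, of scale $j$, set $Z=U_I$ and repeat the following at most $\beta^j$ times. Estimate $\mu(z,Z)$ for all $z\in Z$. The *candidates* are the items with estimate at least $8\Delta$. If there are none, stop. Otherwise *pick* a candidate with probability proportional to its estimate, remove it from $Z$, and evict it if it is still in $A$.
2. *Trimming.* For each $z\in A$ in turn, estimate $\mu(z,A)$ and evict $z$ if the estimate is at least $2\Delta$.

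**Lemma 2.** *Every survivor has load at most $3\Delta$ against $A$ after a tick, and at most $5\Delta$ at all times. If there are $n$ insertions, the total flux is at most $5\Delta n$, and the procedure makes one estimate per raise and $O(n^2)$ further estimates. In $T$ ticks it evicts at most $3T$ items.*

**Proof:** Trimming leaves only loads at most $3\Delta$, and removals from $A$ cannot increase loads. An increasing function $D$ satisfies $\partial_zD(A)\le D(A)$ for $z\in A$. So a load grows by at most the flux, which gives the bound $5\Delta$.

The total flux equals the final value of $\Psi(A)$ plus the loads of the items at the moments they left $A$. By (1) it is at most $5\Delta n$. Hence $T\le10n$.

There are at most $\sum_j\beta^jT/B^{j+1}\le T$ attempts to pick. Each attempt and each trimming stage takes at most $n$ estimates. Finally, a trimmed item has load at least $\Delta$, so at most $2T$ items are trimmed. ∎

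Trimming alone might evict many items on account of a few others whose own loads stay small. Picking looks for those few in contexts that still contain the items recently evicted. The next lemma shows that this succeeds.

**Lemma 3.** *There is $P=\exp(O(\Lambda^{3/4}\ln\Lambda))$ such that, except with probability $Q^{-20}$ over the picks, the following holds at every moment between operations. Let $X$ be any set of items containing the current $U$. Let $d$ be the sum of the loads $\mu(z,U)$, taken at the moments of deletion, of the deleted items outside $X$. Then the number of evictions so far is at most*
$$P\,(1+|X|+d/\Delta).$$

**Proof:** Label the items by order of insertion. Call a pick *good for* a set $Y$ if, given everything before it, including the estimates, it falls in $Y$ with probability at least $1/(8\lambda)$.

*Few picks are good.* The picks of one scale are distinct, so at most $|Y|$ of them fall in $Y$. A good pick multiplies the expectation of $2^{-(\text{number of picks in }Y)}$ by at most $1-1/(16\lambda)$. Hence the probability that more than $400\lambda\Lambda|Y|$ picks of a given scale are good for $Y$ is at most $2^{|Y|}Q^{-25|Y|}$. There are at most $Q^{3y}$ sets of size $y$. By a union bound we may assume that
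$$\text{for all }j\text{ and }Y,\text{ at most }400\lambda\Lambda|Y|\text{ picks of scale }j\text{ are good for }Y.\tag{2}$$

*A condition for a good pick.* For a period $I$ from $t_0$ to $t_1$, put $D_I=\Psi_{t_1}-\Psi_{t_0}$. Suppose that during the picking stage of $I$,
$$D_I(Z)>2D_I(Z\setminus Y)+20\Delta|Y|.\tag{3}$$
We claim that the next attempt makes a pick that is good for $Y$.

Condition (3) forces $Y\cap Z\ne\emptyset$, so $D_I(Z)>20\Delta$. By (1), the loads of the items of $Y\cap Z$ sum to at least $D_I(Z)-D_I(Z\setminus Y)$. Those that are at least $10\Delta$ therefore sum to more than $D_I(Z)/2$. These items are candidates, and their estimates sum to at least $0.4D_I(Z)$.

On the other hand, each candidate has load at least $7\Delta$. At time $t_0$ its load against $Z$ was at most $3\Delta$, by Lemma 2. So its estimate is at most $1.2\,\mu(z,Z)\le2.1\,\partial_zD_I(Z)$. By Lemma 1(a), the estimates of all candidates sum to at most $3\lambda D_I(Z)$. The claim follows.

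*Flux outside a set.* Let $X_I$ be the set of items of $X$ deleted during $I$. Let $d_I$ be the part of $d$ incurred during $I$. Let $\Phi_I(Y)$ be the total increase of $\Psi(U_I\setminus Y)$ caused by raises during $I$, with $U_I$ varying in time. Write $U_I^1$ for the context at the end of $I$. We use three facts:
$$D_I(U_I^1\setminus Y)\le\Phi_I(Y);\tag{4}$$
$$\Phi_I(Y)\le D_I(U_I^1\setminus Y)+d_I\quad\text{if }Y\supseteq X_I;\tag{5}$$
$$\sum_{I'}\Phi_{I'}(Y)\le\Phi_I(Y),\tag{6}$$
where $I'$ runs over the $B$ periods of the next lower scale in $I$.

Facts (4) and (6) hold because the increment in a raise is an increasing function. In (4), the items of $U_I^1$ already inserted lie in the current context. In (6), $U_{I'}\subseteq U_I$. For (5), the net change of $\Psi(U_I\setminus Y)$ over $I$ is at most $D_I(U_I^1\setminus Y)$, and deletions remove at most $d_I$ from it.

*Induction on the scale.* Put $\rho_j=\frac B4(B/16)^j$, so that $\rho_j\ge40\beta^{j+1}$. We prove that for every completed period $I$ of scale $j$,
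$$Y\supseteq X_I,\quad |Y|<\beta^j\quad\Longrightarrow\quad\Phi_I(Y)+d_I>\rho_j\Delta.\tag{7}$$

For $j=0$ the set $Y$ is empty. Then $\Phi_I(Y)$ is at least the flux, which is at least $B\Delta/2$.

Suppose (7) holds at scale $j$ but fails for a period $I$ of scale $j+1$ and a set $Y$. By (6), at least $B/2$ subperiods $I'$ satisfy
$$\Phi_{I'}(Y)+d_{I'}\le\rho_j\Delta/8.\tag{8}$$
Since $X_I\subseteq Y$, fewer than $2\beta\le B/4$ subperiods have $|X_{I'}|\ge\beta^j/2$. So at least $B/4$ subperiods satisfy both (8) and $|X_{I'}|<\beta^j/2$.

Consider the picking stage of such an $I'$ when the set $S$ of items picked so far has size at most $\beta^j/2$. Apply (7) and (5) to $I'$ and $S\cup X_{I'}$. Since $Z=U_{I'}^1\setminus(S\cup X_{I'})$, we obtain
$$D_{I'}(Z)>\rho_j\Delta-2d_{I'}\ge\tfrac34\rho_j\Delta .$$
By (4) and (8),
$$2D_{I'}(Z\setminus Y)+20\Delta|Y|\le\tfrac14\rho_j\Delta+20\Delta\beta^{j+1}\le\tfrac34\rho_j\Delta .$$
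Thus (3) holds, and the next pick is good for $Y$.

Each of these subperiods therefore supplies more than $\beta^j/2$ good picks. Their total exceeds $B\beta^j/8\ge400\lambda\Lambda\beta^{j+1}$, contradicting (2). This proves (7).

*Conclusion.* Let $T$ be the number of ticks. If $T<B$, Lemma 2 suffices. Otherwise choose $j$ with $B^{j+1}\le T<B^{j+2}$. Since $T\le10Q^3$, we have $j\le4\Lambda^{1/4}$.

Let $I$ be the first period of scale $j$, whose context is all of $U$. The quantity $\Psi(U\setminus X)$ is zero at the start and zero now, and deletions have removed at most $d$ from it. Hence $\Phi_I(X)\le d$. By (7), either $|X|\ge\beta^j$ or $2d>\rho_j\Delta$. In both cases $|X|+d/\Delta\ge\beta^j$, and so
$$T<B^2(B/\beta)^j\,(|X|+d/\Delta).$$
Take $P=3B^2(B/\beta)^{4\Lambda^{1/4}}$ and apply Lemma 2. ∎

The set $X$ in Lemma 3 may be chosen after the run. This freedom allows us to compare procedures with different values of $\Delta$.

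## 4 An Algorithm for Extracting Kernels

We now prove Theorem 2. Subtracting $\tau|H|$ from $g$, we may assume $\tau=0$ and $|\pi|\le2M$. The algorithm maintains a set $H$, initially $W$. Its parameters are
$$K=\lceil\Lambda^{1/8}\rceil,\quad b=Q^{2/K},\quad\eta=(P\Lambda^2)^{-K},\quad m=\lceil\Lambda/\eta\rceil,\quad k=\lceil\sqrt N\rceil .$$
Each of $K$, $b$, $1/\eta$, $m$ and $\lambda$ is $O^*(1)$.

**Lives.** An element of $H$ passes through successive *lives*. A life $z$ of element $i$ has a *reference weight* $c(z)\ge1$, the value of $\pi(i,H)$ when the life begins. Its *class* is the power of two $L$ with $L\le c(z)<2L$. There are $O(\Lambda)$ classes.

Identify current lives with their elements. For a set $A$ of current lives of one class, put
$$\psi(A)=\sum_{z\in A}c(z)-g(H)+g(H\setminus A).$$
For a life $z\notin A$ of element $i$, we have $\partial_z\psi(A)=c(z)-\pi(i,H\setminus A)$. This lies in $[0,4M]$ and increases with $A$. So $\psi$ is a deficit function, and
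$$\mu(z,A)=\int_0^1w(u)e^{-u}\,\mathbf E\big[c(z)-\pi(i,H\setminus A^u)\big]\,du\qquad(z\notin A).\tag{9}$$

The changes made by the algorithm are operations of the kinds allowed in Section 3:

- Beginning a life $z$ is an insertion followed by a raise from $\psi(A\setminus z)$ to $\psi(A)$.
- Ending a life is a deletion.
- Removing an element $x$ from $H$, after its life has ended, is a raise. It adds to $\psi(A)$ the increasing function
$$\pi(x,H)-\pi(x,H\setminus A).\tag{10}$$

**Groups and levels.** Each class has $m$ *partitions*, each consisting of $k$ *groups*. A new life places one *copy* of itself in a uniformly random group of each partition of its class. These choices are independent. We regard them as a table drawn in advance, indexed by class, serial number of the life, and partition.

In class $L$, put $\Delta_\ell=b^\ell L/20$ for $0\le\ell\le K$. Every group maintains nested sets
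$$A_K\supseteq A_{K-1}\supseteq\dots\supseteq A_0 .$$
Here $A_K$ consists of all current copies in the group. For $\ell<K$, the set $A_\ell$ consists of the survivors of an instance of CLEAN($\Delta_\ell$) whose input set is $A_{\ell+1}$. We call $\ell$ the *level* of this instance.

Operations are processed from the top level down. Items evicted at one level are deleted from the inputs of the lower levels before those levels process the raise. All loads are at most $4M\le5\Delta_K$, so the flux bound of Lemma 2 also holds for $A_K$.

A current life is *exposed* if none of its copies lies in a set $A_0$. If $\pi(i,H)\le0$, then (9) gives $\mu(z,\emptyset)\ge L/e>5\Delta_0$ for the life $z$ of $i$. By Lemma 2,
$$\text{every element of nonpositive weight has an exposed life.}\tag{11}$$

**The test.** Put $\theta_\ell=\eta\Delta_{\ell-1}$ for $1\le\ell\le K$. To test a life $z$, do the following for each such $\ell$. Sample $\lceil120\Lambda/\eta\rceil$ of the $mk$ groups of its class, independently and uniformly. Estimate $\mu(z,A_\ell)$ in each, whether or not $z$ has a copy there.

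Declare $z$ *heavy* if, for some $\ell$, more than an $\eta/2$ fraction of the estimates exceed $\theta_\ell/2$. Otherwise declare it *light*. By Chernoff's bounds, with accurate estimates the test has the following properties except with probability $2KQ^{-10}$:

- **(L)** If $z$ is declared light, then for every $\ell$ at most $\eta mk$ groups have $\mu(z,A_\ell)>\theta_\ell$.
- **(H)** If $z$ is declared heavy, then for some $\ell$ at least $\eta mk/4$ groups have $\mu(z,A_\ell)\ge\theta_\ell/3$.

**Procedure EXAMINE($z$).** Let $i$ be the element of $z$. Evaluate $\pi(i,H)$ and apply the first rule that fits.

1. If $\pi(i,H)\le0$, end the life and remove $i$ from $H$.
2. If $\pi(i,H)<c(z)-\eta\Delta_0/10$, end the life and begin a new one.
3. Test $z$. If it is light, end the life and begin a new one; we call this a *light ending*. If it is heavy, put the life to *sleep*.

**Algorithm KERNEL.**

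1. For each $i\in W$ in turn, remove $i$ if $\pi(i,H)\le0$, and otherwise begin its first life. New lives are always awake.
2. While some life is exposed and awake, examine it.
3. Evaluate $\pi(i,H)$ for all $i\in H$. If all these weights are positive, return $H$ and the order of removals. Otherwise choose $x$ with $\pi(x,H)\le0$, end its life and remove it. Wake all lives and go to 2.

One execution of 2 and 3 is a *phase*. A *step* is the treatment of one element in 1, one examination, or one removal in 3.

Only elements of nonpositive weight are removed, and the algorithm stops only when none remain. Its answer is therefore correct whatever the random choices. It remains to bound the cost.

Rule 2 of EXAMINE reduces the reference weight by a factor of at most $1-\eta/400$. The reference weights of an element never increase and lie in $[1,2M]$. So at any moment at most
$$n^*=N\lceil800\Lambda/\eta\rceil$$
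of the lives begun so far have not had a light ending. Put $n_0=2n^*/\eta=O^*(N)$.

For the analysis, stop the run at the end of the first step after which some class has had more than $n_0$ lives. There are at most $N+1$ phases, and at most $N$ lives are put to sleep in each. The stopped run therefore has fewer than $Q^3$ steps, and each instance of CLEAN receives fewer than $Q^3$ operations. By Lemma 2, accurate estimates also keep the total number of estimates below $Q^4$. Thus, with probability $1-O(1/Q)$, all estimates are accurate, all tests satisfy (L) and (H), and Lemma 3 holds for every instance. We assume this from now on.

Fix a class and a moment between steps. Let $n$ be the number of lives begun in the class. Let $v_\ell$ be the number of evictions at levels $\ell$ and above in all its groups, so that $v_K=0$.

A copy of a life $z$ with a light ending is *bad at level $\ell$* if its own group had $\mu(z,A_\ell)>\theta_\ell$ at that ending. Property (L) concerns typical groups, whereas Lemma 3 needs the groups that actually contain the copies. The next lemma connects the two.

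**Lemma 4.** *Except with probability $o(1)$, for all classes, moments and levels $1\le\ell\le K$, the number of bad copies at level $\ell$ is*
$$O\big(\eta mn+\Lambda(N+n+v_\ell)\big).$$

**Proof:** The *record* of the run, for this class and level, lists:

- the elements removed from $H$, with their steps;
- for each life, its element, its first step, its last step if it has ended, and whether the ending was light;
- for each eviction at level $\ell$ or above, the life, the partition and the step.

The record does not name any groups. It has at most $s=N+n+v_\ell$ entries. The number of records with a given $s$ is at most $Q^{c_0s}$ for an absolute constant $c_0$.

Fix a possible record, and let the table of groups be uniformly random, without conditioning on that record. Let $z$ have a light ending at step $t$. The record determines $H$ and all reference weights at the start of step $t$. It also determines which copies of which lives belong to sets $A_\ell$ at that time. Every such life other than $z$ ends later than $z$, or has not ended.

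Consequently the record and the groups of these later lives determine the set of groups with $\mu(z,A_\ell)>\theta_\ell$. If there are at most $\eta mk$ such groups, let $Y_z$ be the number of copies of $z$ placed in them. Otherwise let $Y_z=0$.

Reveal the groups of the unfinished lives first, and then those of the other lives in reverse order of ending. Given the earlier revelations, the copies of $z$ are independent and uniform, so the conditional expectation of $2^{Y_z}$ is at most $e^{\eta m}$. Hence $\mathbf E\,2^{\sum Y_z}\le e^{\eta mn}$, and
$$\Pr\Big[\sum_zY_z>2\eta mn+(c_0+1)s\log_2Q\Big]\le Q^{-(c_0+1)s}.$$
Take a union bound over all records, classes and levels. For the record of the actual run, (L) shows that $\sum Y_z$ is the number of bad copies. ∎

**Lemma 5.** *No class has more than $n_0$ lives.*

**Proof:** Apply Lemma 3 to each instance at level $\ell<K$ in the class. Let $X$ consist of the following copies in its group:

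- copies of lives that have not had a light ending;
- copies evicted at higher levels;
- copies that are bad at level $\ell+1$.

This set contains the current input. Every other copy was deleted at a light ending, with load at most $\theta_{\ell+1}=\eta\Delta_\ell$ against the input set $A_{\ell+1}$. Summing over the $mk$ groups and using Lemma 4 gives
$$v_\ell-v_{\ell+1}\le O(P)\big(mk+mn^*+\eta mn+\Lambda(N+n+v_{\ell+1})\big).$$

Put $y=mn^*+\eta mn$. Since $\Lambda\le\eta m$ and $k\le N\le n^*$, for large $Q$ we obtain
$$v_\ell+y\le\tfrac12P\Lambda^2\,(v_{\ell+1}+y).$$
Iterating from $v_K=0$ gives $v_0\le y/(2\eta)$.

A life has a light ending only after it is exposed, that is, after all its $m$ copies have been evicted. Thus $m(n-n^*)\le v_0$, and
$$n-n^*\le\frac{n^*}{2\eta}+\frac n2 .$$
Therefore $n\le2n^*+n^*/\eta\le n_0$. This holds after every step, so the artificial stop never occurs. ∎

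**Lemma 6.** *The number of phases is $O^*(\sqrt N)$.*

**Proof:** Consider a phase that ends by removing $x$, and let $z$ be the last life of $x$. By (11), $z$ is exposed when the loop in 2 stops, so it is asleep. It was declared heavy at some moment $t$ of this same phase. Let $\ell$ be the level given by (H). Since rule 2 of EXAMINE did not apply,
$$c(z)-\pi(x,H_t)\le\eta\Delta_0/10\le\theta_\ell/10 .$$

Take any of the at least $\eta mk/4$ groups given by (H), and let $A$ be its set $A_\ell$ at time $t$. Suppose no item leaves $A_\ell$ during the rest of the phase. Then $z\notin A$. At the end of the phase $H\subseteq H_t\setminus x$. By (10) and (9), the value $\Psi(A)$ has grown by at least
$$\int_0^1w(u)\,\mathbf E\big[\pi(x,H_t)-\pi(x,H_t\setminus A^u)\big]\,du\ \ge\ \mu_t(z,A)-\frac{\theta_\ell}{10}\ \ge\ \frac{\theta_\ell}5 .$$
So in each of these groups, during this phase, either an item leaves $A_\ell$ or the flux through $A_\ell$ is at least $\theta_\ell/5$.

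Fix the class and the level. Over the whole run there are at most $mn_0$ departures from the sets $A_\ell$. By Lemma 2, their total flux is at most $5\Delta_\ell mn_0$. Since $\Delta_\ell/\theta_\ell=b/\eta$, at most $26\,bmn_0/\eta$ pairs consisting of a phase and a group have one of the two properties. Hence at most
$$\frac{104\,bn_0}{\eta^2k}=O^*(\sqrt N)$$
phases are assigned to this class and level. There are $O(\Lambda K)$ choices of class and level. ∎

**Proof of Theorem 2:** By Chernoff's bound, with probability $1-o(1)$ no group receives more than $2n_0/k=O^*(\sqrt N)$ copies of the first $n_0$ lives of its class. Every estimate costs $O(\lambda)$ queries. There are three remaining costs to count.

- There are $O^*(\sqrt N)$ instances of CLEAN. Each receives at most $N+O^*(\sqrt N)$ raises and $O^*(\sqrt N)$ insertions, so by Lemma 2 it makes $O^*(N)$ estimates.
- By Lemma 5, $O^*(N)$ examinations end a life. By Lemma 6, $O^*(N^{3/2})$ examinations put a life to sleep. Each costs $O^*(1)$ queries.
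- The initial pass and the scan at the end of each phase cost $O(N)$ queries each.

Thus, for $Q_0$ large enough, KERNEL finishes within $O^*(N^{3/2})$ queries with probability at least $1/2$. If it exceeds this budget, start it again with fresh randomness. The expected cost at most doubles, and every answer returned is correct. ∎
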